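# A Short Proof of Weighted Uniform Convergence for User-Level Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighting the data points is one way to keep any single user from having too much influence on a private learning algorithm. Epasto, Mahdian, Mao, Mirrokni and Ren [EMM⁺20] analyze this method for empirical risk minimization. Their main technical result is a weighted uniform convergence theorem, proved with a covering number estimate.

We prove this theorem, and the population risk bound built on it, by replacing the data points one at a time with Gaussian linear functions. Each replacement rests on one elementary inequality. The argument needs no cover, chaining, symmetrization or concentration theorem for suprema, and it removes the extra logarithmic factors from the generalization error. We also give a short proof that sample limiting is within a factor 2 of the best weights for estimating the mean, improving their factor 4.

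## 1 Introduction

*Differential privacy* [DMNS06] limits how much the output of an algorithm can depend on one user. When users own different numbers of data points, the largest contributor determines how much noise is needed. [AKMV19] handles this by keeping only a limited number of points from each user. [EMM⁺20] instead gives each point a weight $c_i$, and shows that the error is controlled by the largest total weight $W$ of a user and by $Q=\sum_i c_i^2$.

For empirical risk minimization (ERM), the dependence on $W$ comes directly from a known private optimizer. The work lies in showing that the weighted empirical risk is close to the population risk at all parameters simultaneously. There are two standard routes:

1. Discretize the parameter set, bound the size of the cover, apply Hoeffding's inequality and a union bound, and tune the scale of the cover. This is the route of [EMM⁺20], and it loses logarithmic factors.
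2. Avoid that loss with more machinery: either chaining, or symmetrization followed by a contraction theorem and McDiarmid's inequality.

Can the sharp bound be proved directly? We show that it can. Leave one data point out, and look at the parameter $u$ where the deviation caused by the remaining points is largest. Since $u$ does not depend on the omitted point, that point contributes zero at $u$ on average. Whatever it could contribute by moving the maximizer away from $u$, a Gaussian linear function contributes at least as much. So we may exchange the point for a Gaussian linear function. After $n$ exchanges, only one linear function is left to maximize.

### 1.1 Our results

Section 3 is a warm-up on estimating the mean. We reprove Theorem 3 of [EMM⁺20], which compares sample limiting with weighted averaging, with the constant 2 in place of 4. The proof does not need a description of the optimal weights. An example also raises the lower bound on this constant from $3/2$ to $25/16$.

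Section 4 contains the main proof, which does not depend on the warm-up. It gives the weighted uniform convergence theorem (Theorem 5 of [EMM⁺20]) with $d+\log(1/\gamma)$ in place of $d\log(d/\gamma)\log n$. It also gives the guarantee for weighted ERM (their Theorem 4) without the factor $\log d\log n$. The only research result we use is the guarantee of the optimizer that their algorithm calls, and it plays no part in the proof of uniform convergence. We do not revisit their results on quantiles and linear regression.

### 1.2 Related work

The covering argument in [EMM⁺20] adapts the unweighted one of [SSSS09]. The rate without logarithms can be obtained from Dudley's chaining bound [Dud67], so our contribution is the proof and not the rate. For equal weights, [Fel16] shows that the order $\sqrt{d/n}$ cannot be improved, even for convex losses.

Replacing summands by Gaussians one at a time is Lindeberg's method. The closest arguments to ours are the proofs of contraction inequalities in [MZ03] and especially [Mau16]. These start from an already symmetrized sum, compare two near-maximizers, one for each value of a random sign, and bound an expectation. In online learning, [Haz19, Theorem 14.2] analyzes follow-the-perturbed-leader for Lipschitz costs with a closely related Gaussian step. The idea of paying for a Lipschitz increment with a fresh Gaussian vector is thus present in both [Mau16] and [Haz19]. Our Lemma 1 is a version that uses a single maximizer and holds for each fixed data point. This lets us work with the unsymmetrized sum and read off the expectation and the tail from the same inequality.

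[CZ26] compares weights with thresholds in a different model, where users have personalized privacy budgets.

## 2 Preliminaries

### 2.1 User-level differential privacy

The indices $[n]$ of the data points are partitioned into public nonempty sets $S_1,\dots,S_m$, one for each user. Write $s_j=|S_j|$, and let $s_{\min}$ and $s_{\max}$ be the smallest and largest of these sizes. Two data sets are *neighbors* if they differ only in the points of one user.

**Definition 1** (Differential privacy [DMNS06]). *An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$.*

*Weights* are fixed numbers $c_1,\dots,c_n\ge0$ with sum 1. Throughout,

$$W=\max_{j\in[m]}\sum_{i\in S_j}c_i,\qquad Q=\sum_{i=1}^n c_i^2 .$$

Note that $Q\le\max_i c_i\le W$. Norms are Euclidean, and logarithms inside $O(\cdot)$ are read as being at least 1.

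### 2.2 Elementary estimates

Let $g$ be a standard Gaussian vector in $\mathbb R^d$, and write $x_+=\max(x,0)$. One-dimensional integration gives

$$\mathbb E\langle g,v\rangle_+=\frac{\|v\|}{\sqrt{2\pi}},\qquad \mathbb E\|g\|^2=d,\qquad \mathbb E e^{\|g\|^2/4}=2^{d/2}.\tag{1}$$

If $\mathbb EY=0$ and $|Y|\le b$, then bounding $e^{\lambda y}$ by its chord over $[-b,b]$, as in [Hoe63], gives

$$\mathbb Ee^{\lambda Y}\le\cosh(\lambda b)\le e^{\lambda^2b^2/2}.\tag{2}$$

## 3 Warm-up: weights and thresholds for the mean

Let $y_1,\dots,y_n\in[0,B]$ be independent, with a common mean and variance $\sigma^2$. *Weighted averaging* releases $\sum_i c_iy_i$ plus Laplace noise of scale $BW/\varepsilon$. Its variance is

$$\sigma^2Q+2(B/\varepsilon)^2W^2 .$$

*Sample limiting* with an integer threshold $h\in[s_{\min},s_{\max}]$ keeps $\min(h,s_j)$ points of user $j$. It gives equal weight to the $n_h=\sum_j\min(h,s_j)$ points it keeps. Its variance is the same expression with $1/n_h$ in place of $Q$ and $h/n_h$ in place of $W$.

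**Theorem 1.** *For any weights there is an integer $h\in[s_{\min},s_{\max}]$ with $1/n_h\le2Q$ and $(h/n_h)^2\le2W^2$. Hence the best threshold has at most twice the variance of the best weights.*

*Proof.* Let $h>0$ and $x_i=hc_i/W$. Since $x-x^2/4\le\min(x,1)$, every user $j$ satisfies $\sum_{i\in S_j}(x_i-x_i^2/4)\le\min(h,s_j)$. Summing over the users and writing $y=hQ/(4W)$, we get

$$n_h\ \ge\ \frac hW(1-y)\ =\ \frac{4y(1-y)}{Q}.\tag{3}$$

Put $a=(2-\sqrt2)/4$ and $h=\lceil4aW/Q\rceil$. As $4aW/Q\ge4a>1/2$, rounding up at most doubles this number, so $a\le y\le2a<1/2$. Therefore $(1-y)^2\ge(1-2a)^2=1/2$ and $4y(1-y)\ge4a(1-a)=1/2$. Both bounds now follow from (3). Finally, moving $h$ to the nearest point of $[s_{\min},s_{\max}]$ increases neither $1/n_h$ nor $h/n_h$. $\square$

Appendix A shows that the factor 2 cannot be replaced by anything below $25/16$.

## 4 Weighted empirical risk minimization

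The data $D=(X_1,\dots,X_n)$ are independent samples from a distribution $\mu$. The parameter set $\mathcal C\subset\mathbb R^d$ is nonempty, closed and convex, with $\|\theta\|\le B$ for all $\theta\in\mathcal C$. The loss $l(\theta,x)$ is convex and $L$-Lipschitz in $\theta$, and integrable in $x$. We take $L,B>0$. The population risk and the weighted empirical risk are

$$L_\mu(\theta)=\mathbb E_{X\sim\mu}\,l(\theta,X),\qquad \hat L(\theta)=\sum_{i=1}^n c_i\,l(\theta,X_i).$$

Let $\theta^*$ minimize $L_\mu$. All maxima and minima over parameters are taken over $\mathcal C$.

### 4.1 The algorithm and its guarantees

The algorithm of [EMM⁺20] calls the following optimizer.

**Fact 1** ([BST14], Algorithm 1, Theorems 2.1 and 2.4). *Suppose each of $m$ records defines a convex $G$-Lipschitz function on $\mathcal C$, and let $F$ be the sum of these functions. Noisy stochastic gradient descent is $(\varepsilon,\delta)$-DP with respect to replacing one record, and its output $\tilde\theta\in\mathcal C$ satisfies*

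$$\mathbb EF(\tilde\theta)-\min F=O\big(GB\sqrt d\,\log^2(m/\delta)/\varepsilon\big).$$

Like [EMM⁺20], we inherit the admissible privacy parameters from [BST14], whose privacy analysis takes $\varepsilon\le2\sqrt{\log(1/\delta)}$. Our argument adds no restriction.

---

**Algorithm 1** Weighted ERM [EMM⁺20]

**Input:** $X_1,\dots,X_n$ and the loss $l$

**Parameters:** weights $c_1,\dots,c_n$

1. For each user $j$, form one record with the function $\sum_{i\in S_j}c_i\,l(\cdot,X_i)$.
2. Run the optimizer of Fact 1 on these $m$ records with $G=LW$.
3. **return** its output $\tilde\theta$.

---

**Theorem 2.** *Algorithm 1 is $(\varepsilon,\delta)$-DP, and in expectation over the data and the algorithm,*

$$\mathbb EL_\mu(\tilde\theta)-L_\mu(\theta^*)=O\left(LB\sqrt d\cdot\sqrt{\frac{\log^4(m/\delta)\,W^2}{\varepsilon^2}+Q}\right).$$

This is a consequence of the next theorem, whose proof uses neither the convexity of $l$ nor that of $\mathcal C$.

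**Theorem 3** (Weighted uniform convergence). *For any weights, the following hold.*

*(a) For either choice of sign, $\ \mathbb E\max_\theta\pm\big(L_\mu(\theta)-\hat L(\theta)\big)\le LB\sqrt{8\pi dQ}$.*

*(b) If $|l(\theta,x)-L_\mu(\theta)|\le R$ for all $\theta$ and $x$, then for every $\gamma\in(0,1)$, with probability at least $1-\gamma$,*

$$\max_\theta|\hat L(\theta)-L_\mu(\theta)|\le(2R+11LB)\sqrt{Q\,\big(d+\ln(2/\gamma)\big)}.$$

**The range of the loss.** With $R=O(LB)$, part (b) implies the bound $O\big(LB\sqrt{d\log(d/\gamma)\log(n)\,Q}\big)$ of [EMM⁺20, Theorem 5]. Their statement leaves this normalization implicit, and their proof uses it when applying Hoeffding's inequality with range $LB$.

It cannot be dropped. If $l(\theta,x)=x$ and $X$ is uniform on $\{-T,T\}$, the deviation is at least $T\max_i c_i$ with probability at least $1/2$, and $T$ is arbitrary. For a loss with no bound on its range, part (b) still applies to $l(\theta,x)-l(\theta_0,x)$ with $R=4LB$, for any fixed $\theta_0\in\mathcal C$. Part (a) and Theorem 2 need no bound on the range.

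### 4.2 Replacing one function

**Lemma 1.** *Let $A:\mathcal C\to\mathbb R$ be continuous with a maximizer $u$, and let $\varphi:\mathcal C\to\mathbb R$ be $M$-Lipschitz. Then*

$$\max_\theta\big(A(\theta)+\varphi(\theta)\big)\ \le\ \varphi(u)+\mathbb E_g\max_v\big(A(v)+\sqrt{2\pi}\,M\langle g,v\rangle\big).$$

*Proof.* Fix $\theta$. Taking the better of $v=\theta$ and $v=u$, and using $A(u)\ge A(\theta)$, we have

$$\max_v\big(A(v)+\sqrt{2\pi}\,M\langle g,v-u\rangle\big)\ \ge\ A(\theta)+\sqrt{2\pi}\,M\langle g,\theta-u\rangle_+ .$$

Take expectations. On the left, $\langle g,u\rangle$ has mean zero. By (1), the right side has mean $A(\theta)+M\|\theta-u\|\ge A(\theta)+\varphi(\theta)-\varphi(u)$. $\square$

### 4.3 Replacing all the data points

*Proof of Theorem 3.* Fix a sign and let $\varphi_i(\theta)=\pm c_i\big(L_\mu(\theta)-l(\theta,X_i)\big)$. This function is $2Lc_i$-Lipschitz and has mean zero at each fixed $\theta$. Let $g_1,\dots,g_n$ be standard Gaussian vectors, independent of each other and of the data. Put $\kappa=\sqrt{8\pi}\,L$ and

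$$Z_k=\max_\theta\Big(\sum_{i\le k}\varphi_i(\theta)+\kappa\sum_{i>k}c_i\langle g_i,\theta\rangle\Big),\qquad k=0,\dots,n.$$

We want to bound $Z_n$. At the other end, $Z_0\le\kappa B\sqrt Q\,\|g\|$, where $g=Q^{-1/2}\sum_ic_ig_i$ is a standard Gaussian vector.

Fix $k\ge1$, and freeze all variables except $X_k$ and $g_k$. Let $A$ be the sum of the $n-1$ terms shared by $Z_k$ and $Z_{k-1}$, and let $u$ maximize $A$. Lemma 1 gives

$$Z_k\ \le\ \varphi_k(u)+\mathbb E_{g_k}Z_{k-1}.\tag{4}$$

Neither $u$ nor the last term depends on $X_k$.¹

(a) Average (4) over $X_k$, which removes $\varphi_k(u)$, and then over the frozen variables. This gives $\mathbb EZ_k\le\mathbb EZ_{k-1}$. Hence $\mathbb EZ_n\le\mathbb EZ_0\le\kappa B\sqrt{dQ}$.

(b) Exponentiate (4) before averaging. Since $|\varphi_k(u)|\le Rc_k$, (2) and Jensen's inequality give $\mathbb Ee^{\lambda Z_k}\le e^{\lambda^2R^2c_k^2/2}\,\mathbb Ee^{\lambda Z_{k-1}}$ for every $\lambda>0$. Also $\lambda Z_0\le\lambda^2\kappa^2B^2Q+\|g\|^2/4$, because $ab\le a^2+b^2/4$. So by (1),

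$$\mathbb Ee^{\lambda Z_n}\le2^{d/2}e^{\lambda^2V},\qquad V=(R^2/2+\kappa^2B^2)\,Q .$$

Markov's inequality with $\lambda=t/(2V)$ gives $\Pr[Z_n>t]\le2^{d/2}e^{-t^2/(4V)}$. This is at most $\gamma/2$ when $t^2=4V(d+\ln(2/\gamma))$. Apply this to both signs, and note that $4V=(2R^2+32\pi L^2B^2)Q\le(2R+11LB)^2Q$. $\square$

¹ The point $u$ is chosen only after freezing, and it no longer appears once we have averaged over $X_k$. So no measurable selection is needed. Each $Z_k$ is measurable because its maximum equals a supremum over a countable dense subset of $\mathcal C$.

### 4.4 The population risk

*Proof of Theorem 2.* The function of each record is convex and $LW$-Lipschitz, and changing the data of one user changes one record. Privacy therefore follows from Fact 1. For the risk, we have

$$L_\mu(\tilde\theta)-L_\mu(\theta^*)\ \le\ \max_\theta\big(L_\mu(\theta)-\hat L(\theta)\big)+\big(\hat L(\tilde\theta)-\min\hat L\big)+\big(\hat L(\theta^*)-L_\mu(\theta^*)\big).$$

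By Theorem 3(a), the first term has mean at most $LB\sqrt{8\pi dQ}$. The functions of the records sum to $\hat L$, so by Fact 1 the second term has mean $O\big(LBW\sqrt d\log^2(m/\delta)/\varepsilon\big)$. The third term has mean zero. The stated form follows from $a+b\le\sqrt{2(a^2+b^2)}$. $\square$

**Choosing the weights.** Theorem 1 controls $Q$ and $W^2$ with a single threshold. The best sample limiting threshold therefore brings the bound of Theorem 2 within a factor $\sqrt2$ of its minimum over all weights.

## 5 Conclusion

Weighted uniform convergence follows from $n$ applications of inequality (4). Averaging it gives the population risk bound for weighted ERM, and exponentiating it gives the high-probability bound. The quantity $\sum_i c_i^2$ appears because the variances of independent Gaussians add, and the dimension enters only through the length of one Gaussian vector. For estimating the mean, the worst-case ratio between sample limiting and weighted averaging lies between $25/16$ and $2$. We have not determined its exact value.

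## A Missing example of Section 3

**Example 1.** *Two users have one data point each, and three users have $N$ data points each. Set $\sigma=1$ and $2(B/\varepsilon)^2=3$.*

**Claim 1.** *In Example 1, the best weights have variance at most $\frac15+\frac{3}{25N}$, and every threshold has variance at least $\frac5{16}$. The ratio of the second bound to the first tends to $25/16$ as $N\to\infty$.*

*Proof.* Give each user total weight $1/5$, spread evenly over that user's points. Then $W=1/5$ and $Q=\frac2{25}+\frac3{25N}$, so the variance is $Q+3W^2=\frac15+\frac3{25N}$.

For a threshold $h\in[1,N]$ we have $n_h=2+3h$. Put $w=h/n_h$, so that $1/n_h=(1-3w)/2$. The variance is

$$\frac{1-3w}{2}+3w^2=\frac5{16}+3\Big(w-\frac14\Big)^2\ge\frac5{16}.\qquad\square$$
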